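\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{cla}{Claim}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\diag}{\mathrm{diag}}

\title{\Large Adaptive Noisy Data Augmentation for Exact $l_0$ Minimization:\\
Global Convergence and a Sharp Threshold on the Noise Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-48pt}

\begin{abstract}
We prove that adaptive noise augmentation (PANDA) can solve the $l_0$ minimization problem exactly. The procedure appends $n_e$ Gaussian rows, with variances inversely proportional to the squared current coefficients, to $n$ observations on $p>n$ variables and refits. With infinitely many rows it is the classical FOCUSS iteration, which is trapped near each of up to $\binom pn$ basic solutions. We show that a finite $n_e$ removes all spurious traps at once when $\exp\{\psi((n+n_e-p+1)/2)-\psi(1/2)\}<n$, where $\psi$ is the digamma function, and removes none of them when the inequality is reversed. The transition is at $n_e\approx p-0.719n$. Consequently, with a tuning that depends only on $n$ and $p$, PANDA on noiseless data converges almost surely, from any initial value without zero entries, to a generic $s$-sparse coefficient vector whenever $n\ge s+1$. This is the smallest possible sample size, and the design only needs to have its columns in general position. The running time is not bounded in general, but on Gaussian designs with $p\asymp n$ and $s=o(n/\log n)$ coefficients of comparable size, the same tuning gives geometric convergence from the first iteration. For generalized linear models with $N$ responses per design point, we obtain $\sqrt N$-consistency and consistent variable selection. We also show that the iteration does not produce exactly $n_e$ zeros, which was the originally proposed explanation of its $l_0$ effect.

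\vspace{6pt}
\noindent\textbf{keywords}: $l_0$ minimization, global convergence, iteratively reweighted least squares, Markov chain, noise augmentation, phase transition
\end{abstract}

\section{Introduction}\label{sec:intro}
Finding the sparsest coefficient vector that fits a set of data is NP-hard \citep{natarajan}. A long line of methods attacks the problem by solving a sequence of ridge problems in which $\theta_j$ is penalized with a weight close to the inverse of its current square. Examples are FOCUSS \citep{focuss}, smoothed iteratively reweighted least squares (IRLS) \citep{chartrand,ddfg}, the adaptive ridge \citep{frommlet}, and the broken adaptive ridge \citep{dai}. The PANDA procedure of \citet{panda} replaces the ridge penalty by $n_e$ randomly generated observations. Its authors state that for $n_e<p$ and large noise variances it amounts to best subset selection with exactly $n_e$ zero coefficients. They also suggest that its randomness can carry it from a local optimum to the global one. \citet{yan} extend the first statement to tensor regression. The supporting arguments count the constraints in a single iteration and do not analyze the sequence of iterates.

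The known guarantees for reweighting fall well short of $l_0$ minimization. Every basic solution of an underdetermined system attracts FOCUSS locally \citep{focuss}. With non-convex weights, \citet{ddfg} and \citet{peng} prove convergence to the sparse solution from a neighborhood of it. With $l_1$ weights, convergence is global \citep{ddfg,kuemmerle}, but it requires a null space property under which $l_1$ minimization already succeeds. The oracle property in \citet{dai} concerns $p<n$. Sparse Bayesian learning has no spurious local minima when the non-zero coefficients decay fast enough, but has some in general \citep{wipf}. We know of no reweighting scheme that has been shown to find the sparsest solution on all designs in general position.

We show that PANDA is such a scheme, and that the finiteness of the noise sample is the reason. The number of noise rows determines a \emph{critical sparsity} $k\approx3.56\,(n+n_e-p)$, for which we give a closed form. \emph{PANDA converges globally.} If $s<k<n$, it converges with probability one to the $s$-sparse solution of a generic system. No restricted isometry, incoherence, smoothing or cooling schedule is involved, and one tuning covers all $s\le n-1$. \emph{The threshold is sharp.} If $k>n$, every basic solution is the limit with positive probability, so a single extra noise row can destroy the guarantee. \emph{PANDA is fast on easy instances.} On Gaussian designs it contracts from the start for nearly linear sparsity. \emph{The guarantee survives sampling error.} It yields $\sqrt N$-consistent estimation and consistent selection in generalized linear models (GLMs), including models in which the lasso is inconsistent.

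Several ideas that we use have precedents. Parameter-dependent noise is known to push stochastic gradient descent toward sparse solutions \citep{haochen,pillaud}, and \citet{chen} decide the local attractivity of sparse invariant sets by a logarithmic drift. Our constant $3.56$ is the stationarity threshold of the ARCH(1) process \citep{nelson}. Our recurrence argument is in the spirit of stochastic persistence \citep{benaim} and of the partial-sum condition for rank-based diffusions \citep{pal}. The main new ingredient is an inequality for the logarithmic moments of a shifted Student variable. Summed over coordinates, it shows that \emph{every} spurious coordinate subspace repels the iteration, whatever the design, at the same threshold at which the basic solutions do. Exhaustive search also finds the sparsest solution, of course. PANDA differs in that it never tests a subset, compares objective values, or remembers an earlier iterate.

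Sec \ref{sec:method} describes the iteration and defines the critical sparsity. Sec \ref{sec:theory} contains the three theorems. Sec \ref{sec:examples} works through two examples, and Sec \ref{sec:discussion} lists limitations and open questions. All proofs are in the supplementary materials.

\section{Methodology}\label{sec:method}
\subsection{Noise Augmentation Scheme and Its One-Step Effect}
Let $X$ be an $n\times p$ design with columns $x_1,\ldots,x_p$, and let $l(\theta)$ be a loss function that depends on $\theta$ through $X\theta$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\theta\|_0$ for the number of non-zero entries. Given a current estimate $\theta$ without zero entries, put $D=\diag(\theta)$. The $l_0$ version of PANDA draws $n_e$ rows with independent entries $e_{ij}\sim N(0,\lambda\theta_j^{-2})$. These rows form the matrix $\sqrt\lambda\,GD^{-1}$, where $G$ is an $n_e\times p$ standard Gaussian matrix that is drawn afresh in each iteration. The next estimate is
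\begin{equation}\label{eqn:step}
\theta'=\arg\min_{\beta}\big\{l(\beta)+\lambda\|GD^{-1}\beta\|^2\big\}.
\end{equation}
For $l(\beta)=\|y-X\beta\|^2$, this is ordinary least squares on the augmented data with zero outcomes in the added rows. For other GLMs it is the second-order form in Proposition 2 of \citet{panda}. We omit the intercept and do not average over iterations, so the moving average window of \citet{panda} is $m=1$ throughout.

We first rule out the original explanation of the $l_0$ effect.

\begin{pro}[\textbf{$n_e$ noise rows do not yield $n_e$ zeros}]\label{prop:zeros}
Let $l(\beta)=\|y-X\beta\|^2$, $\lambda>0$ and $1\le n_e\le p-2$. Assume that the least squares fit on each set of $p-n_e$ columns is unique and has no zero coefficient. Then the iterates of Eqn (\ref{eqn:step}) converge to a vector with exactly $n_e$ zeros with probability 0.
\end{pro}

Sec \ref{app:zeros} gives the proof. To identify what the iteration does achieve, we assume from now on that
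\begin{equation}\label{eqn:spark}
2\le n<p,\qquad n_e\ge p-n,\qquad\text{any $n$ columns of $X$ are linearly independent}.
\end{equation}
The last condition holds for almost every $X$. For $y\ne0$, let $\A=\{\beta:X\beta=y\}$. As $\lambda\downarrow0$, the least squares version of Eqn (\ref{eqn:step}) becomes
\begin{equation}\label{eqn:exact}
\theta'=\arg\min_{\beta\in\A}\|GD^{-1}\beta\|.
\end{equation}

\begin{defn}[\textbf{basic and sparse solutions}]
A vector $\theta\in\A$ is \emph{basic} if $\|\theta\|_0\le n$ and \emph{sparse} if $\|\theta\|_0<n$. The set of sparse solutions is denoted by $\Sp$.
\end{defn}

Each set of $n$ columns supports exactly one solution. Hence there are finitely many basic solutions, and those outside $\Sp$ say nothing about which variables generated $y$.

Let $P$ be the orthogonal projection onto the row space of $XD$, and define
\begin{equation}\label{eqn:notation}
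\Pi=I-P,\qquad v=DX^T(XD^2X^T)^{-1}y,\qquad R=\|v\|,\qquad \nu=n+n_e-p+1 .
\end{equation}

\begin{pro}[\textbf{distribution of one iteration}]\label{prop:law}
The solution of Eqn (\ref{eqn:exact}) is $\theta'=Du$, where
\begin{equation}\label{eqn:law}
u\overset{d}{=}v+R\,\Pi\xi/\chi_\nu ,
\end{equation}
$\xi\sim N(0,I_p)$, and $\chi_\nu$ is an independent chi variable with $\nu$ degrees of freedom. Equivalently, $\theta'$ has a density on $\A$ proportional to $\big(\sum_j\theta_j'^2/\theta_j^2\big)^{-(n_e+1)/2}$. Almost surely $\theta'$ has no zero entry.
\end{pro}

This is a form of the known Student law of a Gaussian-sketched least squares estimator \citep{ahfock}; a short proof is in Sec \ref{app:law}. The FOCUSS update is $Dv$, which is recovered as $n_e\to\infty$.

\subsection{Algorithmic Steps}
Algorithm \ref{alg:panda} lists the procedure that we analyze.

\begin{algorithm}[!htb]
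\caption{PANDA with $l_0$ noise}\label{alg:panda}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\theta^{(0)}$ without zero entries; a distribution for $n_e$; number of iterations $t_{\max}$.
\FOR{$t=1,\ldots,t_{\max}$}
\STATE Draw $n_e$ and then $G$, independently of the past. Set $D=\diag(\theta^{(t-1)})$.
\STATE Compute $\theta^{(t)}$ from Eqn (\ref{eqn:exact}) for noiseless data, or from Eqn (\ref{eqn:step}) with $\lambda>0$.
\ENDFOR
\STATE \textbf{Output}: $\theta^{(t_{\max})}$ and, for a threshold $\tau_0$, the selected set $\{j:|\theta_j^{(t_{\max})}|>\tau_0\}$.
\end{algorithmic}
\end{algorithm}

\begin{rem}[\textbf{random $n_e$}]
We allow any distribution for $n_e$ on a finite set of integers that are at least $p-n$. A constant $n_e$ is the main case. Mixing two consecutive values is needed only to reach the last few sparsity levels below $n$.
\end{rem}

\subsection{$n_e$ vs.\ Sparsity}\label{sec:k}
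Let $T=\zeta/\chi_\nu$ with an independent $\zeta\sim N(0,1)$. Near a basic solution with $s$ non-zero entries, $R$ is close to $\sqrt s$. By Eqn (\ref{eqn:law}), each iteration then multiplies a small coordinate by a factor distributed roughly as $\sqrt{s\Pi_{jj}}\,T$. Thus \emph{denser solutions generate more noise}, and the relevant comparison is between $\log s$ and $-\E\log T^2$.

\begin{defn}[\textbf{critical sparsity}]
For a constant $n_e$, the critical sparsity is
\begin{equation}\label{eqn:k}
k_\nu=\exp(-\E\log T^2)=\exp\{\psi(\nu/2)-\psi(1/2)\}.
\end{equation}
For a random $n_e$, put $k_-=\exp(\E\log k_\nu)$ and $k_+=\E k_\nu$. Both equal $k_\nu$ if $n_e$ is constant.
\end{defn}

We have $k_{\nu+2}=e^{2/\nu}k_\nu$ and $k_\nu=2e^{\gamma_E}(\nu-1)+O(1/\nu)$, where $\gamma_E$ is Euler's constant and $2e^{\gamma_E}=3.562\ldots$. Table \ref{tab:k} shows the first values.

\begin{table}[!htb]
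\centering
\caption{Critical sparsity as a function of the number of noise rows}\label{tab:k}
\begin{tabular}{lcccccc}
\hline
$n+n_e-p$ & 0 & 1 & 2 & 3 & 4 & 5\\
\hline
$k_\nu$ & $1$ & $4$ & $e^2\approx7.39$ & $4e\approx10.87$ & $e^{8/3}\approx14.39$ & $4e^{3/2}\approx17.93$\\
\hline
\end{tabular}
\end{table}

This local comparison does not establish global convergence. The iteration might settle on a set of more than $n$ variables that misses part of the true support, and wander there forever. The main work is to exclude this.

\section{Theoretical Properties and Statistical Consequences}\label{sec:theory}
We treat global convergence in Sec \ref{sec:global}, speed in Sec \ref{sec:fast}, and noisy data in Sec \ref{sec:glm}.

\subsection{Almost Sure Convergence to the Sparsest Solution}\label{sec:global}

\begin{thm}[\textbf{global convergence and sharp threshold}]\label{thm:global}
Assume Eqn (\ref{eqn:spark}) and $y\neq0$. Iterate Eqn (\ref{eqn:exact}) from any $\theta^{(0)}$ without zero entries.

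\noindent 1) Suppose $k_+<n$. If $\Sp$ is non-empty and $\|\theta\|_0<k_-$ for all $\theta\in\Sp$, then almost surely $\theta^{(t)}$ converges to some $\theta^{(\infty)}\in\Sp$, and
\begin{equation}\label{eqn:rate}
\limsup_{t\to\infty}\|\theta^{(t)}-\theta^{(\infty)}\|^{1/t}\le\big(\|\theta^{(\infty)}\|_0/k_-\big)^{1/2}.
\end{equation}
If $\Sp$ is empty, the sequence $(\theta^{(t)})_{t\ge1}$ is almost surely dense in $\A$.

\noindent 2) Suppose $k_->n$. Then every basic solution is the limit of $\theta^{(t)}$ with positive probability.

\noindent 3) If $\theta^*\in\Sp$ has $s$ non-zero entries and $k_-<s\,p^{-n/(p-s)}$, then $\Pr(\theta^{(t)}\to\theta^*)=0$.
\end{thm}

The proof is in Sec \ref{app:global}. For a constant $n_e$ and a unique sparse solution, the theorem gives the window $s<k_\nu<n$. Part 2 shows that the upper end is exact on every design. It corresponds to
\[
n_e=p-\big(1-\tfrac12e^{-\gamma_E}\big)n+O(1/n)\approx p-0.719\,n .
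\]
Part 3 shows that the lower end is exact as $p\to\infty$ with $n$ fixed. Neither the window nor the bound in Eqn (\ref{eqn:rate}) depends on $X$.

\begin{cor}[\textbf{$l_0$ minimization from $s+1$ observations}]\label{cor:limit}
For all $2\le n<p$, there is a distribution for $n_e$ on two consecutive integers with $n-1<k_-\le k_+<n$. With this choice, for every $X$ satisfying Eqn (\ref{eqn:spark}) and every $y\ne0$, the iterates converge almost surely to a sparse solution if one exists. In particular, for every support of size $1\le s\le n-1$ and Lebesgue-almost every $\theta^*$ with that support, $\theta^*$ is the unique $l_0$ minimizer for $y=X\theta^*$, and $\theta^{(t)}\to\theta^*$ almost surely.
\end{cor}

See Sec \ref{app:limit} for the proof. The tuning does not use $s$. The requirement $n\ge s+1$ cannot be weakened, because any $n$ columns fit $y$ exactly.

\begin{rem}[\textbf{running time}]\label{rem:hard}
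Eqn (\ref{eqn:rate}) is asymptotic, and a general polynomial bound on the initial phase should not be expected. Take $x_j=(1,a_j,\ldots,a_j^{n-1})^T$ with distinct integers $a_j$, and $y=(0,\ldots,0,1,b)^T$. Then Eqn (\ref{eqn:spark}) holds, and $\Sp$ is non-empty exactly when some $n-1$ of the $a_j$ sum to $b$. This classical construction \citep[cf.][]{khachiyan} shows that Corollary \ref{cor:limit} covers the subset sum problem.
\end{rem}

\subsection{Speed of Convergence on Gaussian Designs}\label{sec:fast}
On well-behaved instances there is no slow initial phase. The tuning in Corollary \ref{cor:limit} has $\nu\approx0.28n$, so the next result applies to it.

\begin{thm}[\textbf{geometric convergence from the first iteration}]\label{thm:fast}
Let $n\to\infty$ with $n/p\to\delta\in(0,1)$, and let $X$ have independent $N(0,1)$ entries. Let $y=X\theta^*$, where $\theta^*$ is non-random and has $s\ge2$ non-zero entries with magnitudes in a fixed interval $[1,M]$. Assume $s\log n=o(n)$ and $n/10\le\nu\le n$. Iterate Eqn (\ref{eqn:exact}) from the all-ones vector $\theta^{(0)}=\1$. There is a constant $C=C(\delta,M)$ such that, with probability tending to one,
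\[
\|\theta^{(t)}-\theta^*\|\le\sqrt p\,(Cs/n)^{t/2}\qquad\text{for all }t\ge1 .
\]
\end{thm}

Sec \ref{app:fast} gives the proof. The $l_1$ relaxation also succeeds on these instances. The point is that the algorithm of Corollary \ref{cor:limit} solves them quickly without any change. The proof combines the leave-one-out idea \citep{elkaroui} with a change of measure of the kind used in adaptive data analysis \citep{dwork}. It compares the \emph{distributions} of two trajectories, so the trajectories themselves need not stay close.

\subsection{Estimation and Variable Selection in GLMs}\label{sec:glm}
Suppose that $N$ independent responses are observed at each of the $n$ rows of $X$. Those at row $i$ have density $\exp\{Y\eta_i-B(\eta_i)+h(Y)\}$ with $\eta=X\theta^*$. We assume that $B$ is finite on $\R$ with $B''>0$, as in Gaussian, logistic and Poisson regression. Let $l$ be the negative log-likelihood. Since $p>n$, only sparsity identifies $\theta^*$, however large $N$ is.

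\begin{thm}[\textbf{consistency in GLMs}]\label{thm:glm}
Assume Eqn (\ref{eqn:spark}). Let $\theta^*\ne0$ be the only sparse solution for $y=X\theta^*$, and let $\|\theta^*\|_0<k_-\le k_+<n$. Fix $\lambda>0$ and $\theta^{(0)}$ without zero entries, and iterate Eqn (\ref{eqn:step}). There are constants $C,c>0$ such that, whenever $C\log N\le t_N\le N^c$,
\[
\theta^{(t_N)}-\theta^*=O_P(N^{-1/2})\qquad\text{as }N\to\infty .
\]
Hence, if $\tau_0\to0$ and $\sqrt N\tau_0\to\infty$, the selected set equals the support of $\theta^*$ with probability tending to one.
\end{thm}

The proof is in Sec \ref{app:glm}. Refitting on the selected set therefore gives the oracle maximum likelihood estimator with probability tending to one. These statements are pointwise in $\theta^*$.

\section{Numerical Examples}\label{sec:examples}
Both examples are direct calculations and involve no simulation.

\subsection{An Instance on Which the Lasso and FOCUSS Fail}
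Let $n=5$, $p=6$, $x_j=(1,j,j^2,j^3,j^4)^T$ and $\theta^*=(0,0,10,-20,0,0)^T$. The solutions of $X\theta=X\theta^*$ are
\[
\theta(r)=\big(-r,\;5r,\;10(1-r),\;-10(2-r),\;-5r,\;r\big)^T,\qquad r\in\R .
\]
The basic solutions are at $r=0,1,2$, and only $r=0$ is sparse.

The $l_1$ norm $12|r|+10|r-1|+10|r-2|$ equals 30 at $r=0$ and has its minimum 22 at $r=1$. So $l_1$ minimization fails. The $l_1$ norm of a lasso estimate never exceeds that of a maximum likelihood estimate, so the lasso is also inconsistent in the setting of Sec \ref{sec:glm}, for any tuning.

FOCUSS started at $\1$ moves to $r=25/21$ and then follows
\[
r'-1=\frac{(r-2)^{-2}-4r^{-2}}{4r^{-2}+(r-1)^{-2}+(r-2)^{-2}} .
\]
For $0<|r-1|\le1/5$ this gives $|r'-1|\le0.92|r-1|$, so FOCUSS also ends at $r=1$.

PANDA with $n_e=2$ has $k_\nu=4\in(2,5)$ and converges to $\theta^*$ almost surely. With $n_e=3$ it has $k_\nu=e^2>5$, and each of $r=0,1,2$ is the limit with positive probability.

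\subsection{Effect of One Additional Noise Row}
Let $n=100$ and $p=1000$. For $n_e=928$, the critical sparsity is $k_{29}\approx99.76$. PANDA then converges almost surely to almost every $\theta^*$ with at most 99 non-zero entries, on every design satisfying Eqn (\ref{eqn:spark}). For $n_e=929$, it is $k_{30}\approx103.32$. Each of more than $10^{139}$ wrong basic solutions is then the limit with positive probability.

\section{Discussion}\label{sec:discussion}
The sampling variation of augmented noise is usually treated as Monte Carlo error around an expected penalty. For $l_0$ noise it is what makes the method work. Iterating with the expected penalty gives FOCUSS and all its traps, while a small enough noise sample makes every spurious solution unstable. This proves the escape from local optima that \citet{panda} anticipated. The role of $n_e$ is to set the critical sparsity in Eqn (\ref{eqn:k}), and the data then determine the number of zeros.

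Our results have three limitations. First, they concern the window $m=1$, and Proposition \ref{prop:zeros} says nothing about longer windows. Second, exact $l_0$ minimization is proved for noiseless data, and Theorem \ref{thm:glm} treats vanishing noise on a fixed design. We do not claim best subset selection at a fixed noise level. Third, Theorem \ref{thm:fast} needs proportional dimensions and coefficients of comparable size. Whether the iteration takes polynomial time for $n\gtrsim s\log(p/s)$ and arbitrary magnitudes remains open.

\small
\clearpage
\normalsize
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theequation{S.\arabic{equation}}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the current iterate. Except in Sec \ref{app:fast}, they may depend on $X$, $y$ and the distribution of $n_e$. A subscript $S$ restricts a vector, or the columns of a matrix, to the index set $S$, and $D_S=\diag(\theta_S)$.

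\section{Proof of Proposition \ref{prop:zeros}}\label{app:zeros}
We have $\theta'=Du$ with $u=(DX^TXD+\lambda G^TG)^{-1}DX^Ty$. By Cramer's rule, $u_j$ is a ratio of two polynomials in $G$ of degree at most $2p$, whose coefficients are continuous in $\theta\in\R^p$. For $|S|=p-n_e$, let $\hat\theta_S$ be the least squares fit on $S$.

If $\theta$ has no zero entry, neither polynomial is identically zero. To see this, take $S\ni j$, $G_S=0$ and $G_{S^c}=KI$, and let $K\to\infty$; then $(Du)_S\to\hat\theta_S$. So the iterates are almost surely well defined and have no zero entry.

If instead the support of $\theta$ is a set $S$ of size $p-n_e$, then
\begin{equation}\label{eqn:vertex}
u_S=D_S^{-1}\hat\theta_S,\qquad u_{S^c}=-G_{S^c}^{-1}G_Su_S ,
\end{equation}
and again neither polynomial is identically zero. A non-zero polynomial $f$ of degree at most $q$ in standard Gaussian variables satisfies $\Pr\{|f|\le\epsilon(\E f^2)^{1/2}\}\le Cq\epsilon^{1/q}$ \citep{cw}. Therefore $\E\log^2|u_j|$ is bounded near such a $\theta$, and $\mu_j(\theta)=\E\log|u_j|$ is continuous at it.

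Consider the event that $\theta^{(t)}$ converges to a limit $\theta^{(\infty)}$ whose support $S$ has size $p-n_e$. For each integer $K$, apply the strong law for martingales to the centered increments of $\log|\theta_j^{(t)}|$, discarding the steps whose conditional second moment exceeds $K$. On our event no step is discarded once $K$ is large. Hence $t^{-1}\log|\theta_j^{(t)}|\to\mu_j(\theta^{(\infty)})$ almost surely on the event.

For $j\in S$ this limit must be 0. So $|u_j|=1$ in Eqn (\ref{eqn:vertex}) at $\theta^{(\infty)}$, and $\|u_S\|^2=p-n_e$. For $j\notin S$, $u_j$ is $\|u_S\|$ times a standard Cauchy variable, so $\mu_j(\theta^{(\infty)})=\frac12\log(p-n_e)>0$. This contradicts $\theta_j^{(t)}\to0$. \qed

\section{Proof of Proposition \ref{prop:law}}\label{app:law}
Let $d=p-n$, and let the columns of $W$ be an orthonormal basis of $\ker(XD)$. The solutions of $XDu=y$ are $u=v+W\gamma$, and $W^Tv=0$. Thus $GW$ is an $n_e\times d$ standard Gaussian matrix that is independent of $Gv\sim N(0,R^2I)$. The minimizer is $\gamma=-(GW)^+Gv$, where $+$ denotes the pseudo-inverse. Given $GW$, it is $N(0,R^2(W^TG^TGW)^{-1})$.

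For a fixed unit vector $b$, the reciprocal of $b^T(W^TG^TGW)^{-1}b$ is chi-square with $n_e-d+1=\nu$ degrees of freedom. By the Cram\'er--Wold theorem, $\gamma\overset{d}{=}RW^T\xi/\chi_\nu$, which gives Eqn (\ref{eqn:law}). The density of $\gamma$ is
\begin{equation}\label{eqn:density}
c_{\nu,d}\,R^\nu(R^2+\|\gamma\|^2)^{-(\nu+d)/2}=c_{\nu,d}\,R^\nu\|u\|^{-(n_e+1)},
\end{equation}
where $c_{\nu,d}$ depends only on $\nu$ and $d$. Finally, any $n+1$ columns of $X$ have a linear dependence with no zero coefficient. So no coordinate is constant on $\A$, and each vanishes with probability 0. \qed

\section{Proof of Theorem \ref{thm:global}}\label{app:global}
\subsection{Logarithmic moments of a shifted Student variable}

\begin{cla}\label{cla:student}
Fix $\nu\ge1$ and let $T=\zeta/\chi_\nu$. The moments $\E|a+\sigma T|^{\pm1/2}$ are bounded over $a^2+\sigma^2=1$, $\sigma>0$. Moreover, for all $a\in\R$ and $\sigma>0$,
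\begin{equation}\label{eqn:student}
\log(\sigma^2+a^2)\le\E\log(a+\sigma T)^2-\E\log T^2\le\log(\sigma^2+k_\nu a^2).
\end{equation}
\end{cla}

\noindent\textbf{Proof}: The positive moment is bounded because $\E|T|^{1/2}<\infty$. Let $q$ be the density of $T$. The density of $a+\sigma T$ at a point $|z|\le1/4$ is $\sigma^{-1}q((z-a)/\sigma)$. This is at most $2\sup q$ if $\sigma\ge1/2$. Otherwise $|z-a|\ge1/2$, and it is at most $2\sup_t|t|q(t)$. So the negative moment is bounded too.

By scaling and symmetry, it suffices to prove Eqn (\ref{eqn:student}) for $\sigma=1$ and $a\ge0$. Put $f(\mu)=\E\log|\mu+\zeta|$ and
\[
F(a)=\E\log|a+T|-\E\log|T|=\E f(a\chi_\nu)-f(0).
\]
The Poisson mixture form of the non-central chi-square law gives $2f(\mu)=\log2+\E\psi(J+1/2)$ with $J\sim\text{Poisson}(\mu^2/2)$. Hence
\[
f'(\mu)=\mu\,\E\frac1{2J+1}=\mu\int_0^1e^{-\mu^2(1-z^2)/2}dz .
\]
Since $\E(\chi_\nu^2e^{-t\chi_\nu^2/2})=\nu(1+t)^{-\nu/2-1}$, we obtain
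\[
F'(a)=\nu\int_0^a(1+a^2-r^2)^{-\nu/2-1}dr=\nu(1+a^2)^{-(\nu+1)/2}\int_0^a(1+z^2)^{(\nu-1)/2}dz .
\]
The last step substitutes $r=z\sqrt{(1+a^2)/(1+z^2)}$.

For $k\ge1$, let $\Delta_k(a)=\frac12\log(1+ka^2)-F(a)$. Then $\Delta_k(0)=\Delta_k'(0)=0$, and differentiation gives
\begin{equation}\label{eqn:ode}
\frac{d}{da}\Big\{(1+a^2)^{(\nu+1)/2}\Delta_k'(a)\Big\}=(1+a^2)^{(\nu-1)/2}\,\frac{(k-\nu)-k(k+\nu-2)a^2}{(1+ka^2)^2}.
\end{equation}
For $k=1$ the right side is non-positive. So $\Delta_1\le0$, which is the lower bound.

Now take $k=k_\nu\ge1$. The numerator in Eqn (\ref{eqn:ode}) is non-increasing in $a$. Therefore $\Delta_k'$ is first non-negative and then non-positive, where either phase may be absent. So $\Delta_k$ first increases and then decreases. As $a\to\infty$, the moment bounds give $\E\log|1+T/a|\to0$, and thus $\Delta_k(a)\to\frac12\log k_\nu+\E\log|T|=0$. Since $\Delta_k$ vanishes at both ends, it is non-negative. \qed

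\subsection{Drift of the logarithmic coordinates}
If $n_e$ is random, $T$ now denotes the corresponding mixture, so that $\E\log|T|=-\frac12\log k_-$. Let $\A^\circ$ be the set of points of $\A$ with no zero entry. The chain lies in $\A^\circ$ for all $t\ge1$.

For $\theta\in\A^\circ$, put $a=v/R$ and $w_j=\log|\theta_j|$. One iteration gives
\begin{equation}\label{eqn:increment}
w_j'=w_j+\log R+L_j,\qquad L_j=\log|u_j/R|\overset{d}{=}\log\big|a_j+\Pi_{jj}^{1/2}T\big| .
\end{equation}
Since $XD\1=y$, we have $v=P\1$ and $R^2+\|\Pi\1\|^2=p$. Thus
\[
1=v_j+(\Pi\1)_j\le|a_j|R+\Pi_{jj}^{1/2}\|\Pi\1\|\le\{p(a_j^2+\Pi_{jj})\}^{1/2}.
\]
Also $a_j^2\le P_{jj}$, because $a$ is a unit vector in the range of $P$. Hence
\begin{equation}\label{eqn:bounds}
1/p\le a_j^2+\Pi_{jj}\le1 .
\end{equation}
By Claim \ref{cla:student}, $\E L_j^2\le C$ uniformly on $\A^\circ$. The same claim and $\log x\le x-1$ show that the excess drift $m_j=\E L_j-\E\log|T|$ satisfies
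\begin{equation}\label{eqn:excess}
\tfrac12\log(\Pi_{jj}+a_j^2)\le m_j\le\tfrac12(k_+a_j^2-P_{jj}).
\end{equation}
The upper bounds sum to $(k_+-n)/2$ on every design, since $\sum_ja_j^2=1$ and $\sum_jP_{jj}=n$. This is the source of the threshold.

\subsection{Spurious coordinate subspaces repel}
Let $\bar w$ be the mean of the $w_j$, and let $U(\theta)=\|w-\bar w\1\|$.

\begin{cla}\label{cla:repel}
Suppose $k_+<n$, and let $\mathcal N$ be an open set containing $\Sp$. There is $U_0$ such that $\E U(\theta')^2\le U(\theta)^2-1$ for all $\theta\in\A^\circ\setminus\mathcal N$ with $U(\theta)>U_0$.
\end{cla}

\noindent\textbf{Proof}: Relabel the coordinates so that $|\theta_1|\ge\cdots\ge|\theta_p|$, and put $g_r=w_r-w_{r+1}\ge0$. Summation by parts gives
\[
\sum_j(w_j-\bar w)m_j=\sum_{r=1}^{p-1}g_r\Gamma_r,\qquad\Gamma_r=\frac{p-r}{p}\sum_{j\le r}m_j-\frac rp\sum_{j>r}m_j .
\]
The $\Gamma_r$ are bounded, by Eqns (\ref{eqn:bounds}) and (\ref{eqn:excess}).

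\emph{Case 1: $r<n$.} We claim that $|\theta_1/\theta_n|$ is bounded on $\A^\circ\setminus\mathcal N$, so that these $g_r$ are bounded. Otherwise there is a sequence with a common ordering along which $\theta_n/\theta_1\to0$. A bounded subsequence would have a limit point in $\Sp\setminus\mathcal N$, which is empty. Along an unbounded subsequence, $\theta/\|\theta\|$ would have a limit point in $\ker X$ of norm one with fewer than $n$ non-zero entries. This contradicts Eqn (\ref{eqn:spark}).

\emph{Case 2: $r\ge n$.} The first $n$ columns are independent, so
\begin{equation}\label{eqn:sigma}
XD^2X^T\succeq c\,\theta_n^2I,\qquad P_{jj}=\theta_j^2x_j^T(XD^2X^T)^{-1}x_j\le C\theta_j^2/\theta_n^2 .
\end{equation}
Thus $\epsilon=\sum_{j>r}P_{jj}\le Ce^{-2g_r}$. Put $c_0=(n-k_+)/(4p)<1/2$. If $g_r$ exceeds a constant, then $\epsilon\le c_0$, and Eqn (\ref{eqn:excess}) gives
\[
\sum_{j\le r}m_j\le\tfrac12(k_+-n+\epsilon),\qquad\sum_{j>r}m_j\ge\tfrac12\sum_{j>r}\log(1-P_{jj})\ge-\epsilon .
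\]
Therefore $\Gamma_r\le-(n-k_+)/(2p)+\epsilon\le-c_0$.

So for each $r$, either $g_r$ is bounded or $\Gamma_r\le-c_0$. Since $U\le\sqrt p\sum_rg_r$, we get $\sum_j(w_j-\bar w)m_j\le C-c_0U/\sqrt p$. The term $\log R$ in Eqn (\ref{eqn:increment}) is common to all coordinates and does not affect $U$. Hence
\[
\E U(\theta')^2\le U^2+2\sum_j(w_j-\bar w)m_j+\sum_j\E L_j^2\le U^2+C-2c_0U/\sqrt p .
\]
This is at most $U^2-1$ for large $U$. \qed

\subsection{Solutions below the critical sparsity attract}
Let $\theta^*$ be a basic solution with support $S$ of size $s$, and put $v^*=D^{-1}\theta^*$. Since $XDv^*=y$, we have $v=Pv^*$.

Let $\theta\to\theta^*$ through vectors of $\R^p$ with no zero entry. Then $v^*$, which is supported on $S$, tends to the indicator vector of $S$. A unit vector $z\in\ker(XD)$ satisfies $X_SD_Sz_S=-X_{S^c}D_{S^c}z_{S^c}$, so $\|z_S\|\le C\|\theta_{S^c}\|$. Hence $\Pi v^*\to0$, and
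\begin{equation}\label{eqn:local}
R\to\sqrt s,\qquad v_j\to0\quad(j\notin S).
\end{equation}

\begin{cla}\label{cla:attract}
Suppose $s<k_-$. There are $\alpha\in(0,1/4]$, $\rho\in(0,1)$ and a ball $\mathcal B\subset\R^p$ centered at $\theta^*$ such that
\[
H(\theta)=\sum_{j\notin S}|\theta_j|^\alpha+\|X\theta-y\|^\alpha
\]
satisfies $\E H(\theta')\le\rho H(\theta)$ for all $\theta\in\mathcal B$ with no zero entry. From such a $\theta$, the chain converges to $\theta^*$ with probability at least $1-CH(\theta)$.
\end{cla}

\noindent\textbf{Proof}: Since $\E\log(\sqrt s|T|)=\frac12\log(s/k_-)<0$, there is $\alpha\in(0,1/4]$ with $\E(\sqrt s|T|)^\alpha<1$. By Eqns (\ref{eqn:law}) and (\ref{eqn:local}), for $j\notin S$ and $\theta$ in a small ball,
\[
\E|u_j|^\alpha\le|v_j|^\alpha+R^\alpha\E|T|^\alpha\le\rho<1 .
\]
As $X\theta'=y$, the drift inequality follows.

Because $X_S$ has full column rank, $c\|\theta-\theta^*\|^\alpha\le H(\theta)\le C\|\theta-\theta^*\|^\alpha$ on $\R^p$. Let $\tau$ be the exit time from $\mathcal B$. Then $\rho^{-(t\wedge\tau)}H(\theta^{(t\wedge\tau)})$ is a non-negative supermartingale. So $\Pr(\tau<\infty)\le CH(\theta)$, and $H(\theta^{(t)})\to0$ almost surely on $\{\tau=\infty\}$. \qed

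\subsection{Completion of the proof}
\emph{Part 1, convergence.} By Claim \ref{cla:attract}, we can choose a union $\mathcal N$ of open balls around the points of $\Sp$ from which the chain converges to a point of $\Sp$ with probability at least $1/2$. Take $\mathcal N=\emptyset$ if $\Sp=\emptyset$. Let $\mathcal C=\{\theta\in\A^\circ:U(\theta)\le U_0\}$. By Claim \ref{cla:repel} and optional stopping, the chain reaches $\mathcal C\cup\mathcal N$ from any $\theta\in\A^\circ$ in expected time at most $U(\theta)^2$.

The transition density in Proposition \ref{prop:law} is unchanged when $\theta$ is multiplied by a scalar. On $\mathcal C$ all ratios $|\theta_i/\theta_j|$ are bounded, so the density is at least a constant times the density for $\theta=\1$, which is positive on $\A$. Hence each non-empty relatively open subset of $\A$ is entered from $\mathcal C$ in one step with probability bounded away from 0. By the conditional Borel--Cantelli lemma, a trajectory that visits $\mathcal C$ infinitely often is almost surely dense in $\A$.

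This settles the case $\Sp=\emptyset$. If $\Sp\ne\emptyset$, it shows that the chain reaches $\mathcal N$ almost surely from every state. The conditional probability of converging to a point of $\Sp$, given the first $t$ iterates, is therefore at least $1/2$ for every $t$. By L\'evy's zero-one law, this event has probability one.

\emph{Part 1, rate.} Apply the strong law for martingales to Eqn (\ref{eqn:increment}), using $\E L_j^2\le C$, and then use Eqn (\ref{eqn:local}). Almost surely on the event $\{\theta^{(t)}\to\theta^*\}$,
\begin{equation}\label{eqn:slln}
\frac1t\log|\theta_j^{(t)}|=\frac12\log\frac s{k_-}+\frac1t\sum_{r=1}^{t-1}m_j(\theta^{(r)})+o(1).
\end{equation}
For $j\notin S$ we have $a_j\to0$, so $\limsup_rm_j(\theta^{(r)})\le0$ by Eqn (\ref{eqn:excess}). Since $\|\theta-\theta^*\|\le C\|\theta_{S^c}\|$ on $\A$, Eqn (\ref{eqn:rate}) follows.

\emph{Part 2.} Every basic solution has $s\le n<k_-$, so Claim \ref{cla:attract} applies to it. The first iterate falls in any given neighborhood of it with positive probability.

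\emph{Part 3.} The numbers $\ell_j=\Pi_{jj}+a_j^2$ lie in $[1/p,1]$ and satisfy $\sum_j(1-\ell_j)=n-1$. By concavity, $\log\ell_j\ge-(1-\ell_j)\,p\log p/(p-1)$. Eqn (\ref{eqn:excess}) then gives
\[
\sum_{j\notin S}m_j\ge\frac12\sum_{j=1}^p\log\ell_j\ge-\frac n2\log p .
\]
Eqn (\ref{eqn:slln}) did not use any condition on $k_\pm$. Summing it over $j\notin S$ shows that, almost surely on $\{\theta^{(t)}\to\theta^*\}$,
\[
\liminf_{t\to\infty}\frac2t\sum_{j\notin S}\log|\theta_j^{(t)}|\ge(p-s)\log\frac s{k_-}-n\log p>0 .
\]
This is incompatible with $\theta^{(t)}_{S^c}\to0$. \qed

\section{Proof of Corollary \ref{cor:limit}}\label{app:limit}
We first show that $\sqrt{k_{\nu+1}}-\sqrt{k_\nu}\le1$. For $\nu=1,2$ this follows from Table \ref{tab:k}. For real $\nu\ge3$, the bounds $\psi(x)<\log x$ and $\psi'(x)<x^{-1}+x^{-2}$ give $k_\nu<4\nu$ and
\[
\frac{d}{d\nu}\sqrt{k_\nu}=\tfrac14\psi'(\nu/2)\sqrt{k_\nu}<\nu^{-1/2}+2\nu^{-3/2}<1 .
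\]

Choose consecutive values $a\le n-1<b$ of the increasing sequence $(k_\nu)$. A random variable $K$ with values in $\{a,b\}$ satisfies $K=a+b-ab/K$. If $K$ is not constant, then $\E(1/K)>1/k_-$, where $k_-=\exp(\E\log K)$ and $k_+=\E K$. So
\[
k_+-k_-<a+b-ab/k_--k_-\le(\sqrt b-\sqrt a)^2\le1 .
\]
If $K$ is constant, $k_+=k_-$. Choose $\Pr(K=b)<1$ so that $k_-=n-1$; then $k_+<n$. A slightly larger $\Pr(K=b)$ gives $n-1<k_-\le k_+<n$, and part 1 of Theorem \ref{thm:global} applies.

It remains to show that $\Sp=\{\theta^*\}$ for almost every $\theta^*$ with support $S$. Let $|A|<n$. If $S\subseteq A$, the only solution supported in $A$ is $\theta^*$. Otherwise some $x_j$ with $j\in S$ lies outside the span of $X_A$. The vectors $\theta_S^*$ for which $X_S\theta_S^*$ lies in that span then form a proper subspace. There are finitely many sets $A$. \qed

\section{Proof of Theorem \ref{thm:fast}}\label{app:fast}
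In this section, constants depend only on $\delta$ and $M$. We condition on the sequence of values of $n_e$. Let $S$ be the support of $\theta^*$, $d=p-n$, $v^*=D^{-1}\theta^*$ and $\omega=\sqrt{s/n}$, so that $\omega^{-2}/\log n\to\infty$.

The chain depends on $X$ only through $\ker X$, which is a uniformly distributed subspace. We may therefore take $\ker X$ to be the range of a $p\times d$ standard Gaussian matrix $Z$ with rows $z_j^T$, and write $\theta^{(t)}=\theta^*+Z\beta^{(t)}$ for $t\ge1$. Put $\sigma(\theta)=\|\theta_{S^c}\|/\sqrt p$. Call $\theta$ \emph{regular} if $\sigma(\theta)\le1$ and $\delta/2\le|\theta_j|\le2M$ for all $j\in S$. The initial value $\1$ is regular.

\emph{Step 1: contraction at regular states.} There are constants $K,c$ such that, with probability tending to one,
\[
\sqrt p\,\|g\|\le K\|g\|_1\ \text{ for all }g\in\ker X,\qquad\|Z\beta\|\ge c\sqrt p\,\|\beta\|\ \text{ for all }\beta\in\R^d .
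\]
These are Kashin's theorem for a random subspace of proportional codimension and the standard bound on the smallest singular value \citep{kashin,ds}. We work on this event. For large $n$, $K\|g_S\|_1\le K\sqrt s\|g\|\le\sqrt p\|g\|/2$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:kashin}
\|g\|\le2K\|g_{S^c}\|_1/\sqrt p\le2K\sigma(\theta)\,\|(D^{-1}g)_{S^c}\|\qquad(g\in\ker X).
\end{equation}

Let $\Xi=\|u-v\|/R$. Given $Z$ and the past, it is distributed as $\chi_d/\chi_\nu$ with independent numerator and denominator. Since $v=Pv^*$, we have $\|u-v^*\|\le(1+\Xi)\|v^*\|$. At a regular state $\|v^*\|\le C\sqrt s$. Taking $g=\theta'-\theta^*$ in Eqn (\ref{eqn:kashin}) yields
\begin{equation}\label{eqn:contract}
\sigma(\theta')\le\|\theta'-\theta^*\|/\sqrt p\le C\omega(1+\Xi)\sigma(\theta).
\end{equation}
For $q=2\lfloor n/40\rfloor$, the moments of the chi law give $\E(1+\Xi)^q\le C^q$. By Markov's inequality, the product of the first $t$ factors $1+\Xi$ exceeds $(2C)^t$ with probability at most $2^{-qt}$. The sum over $t\ge1$ tends to 0, and we exclude these events.

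For a state $\theta$ and $i\in S$, define
\[
Q(\beta)=\sum_j\frac{(\theta_j^*+z_j^T\beta)^2}{\theta_j^2},\qquad Q_i(\beta)=\sum_{j\ne i}\frac{(\theta_j^*+z_j^T\beta)^2}{\theta_j^2}.
\]
Then $R^2=\min Q$. Let $R_i^2=\min Q_i$, attained at $b_i$, and write $b_i^{(t)}$ for $b_i$ at the state $\theta^{(t-1)}$. Off coordinate $i$, the vector $-D^{-1}Zb_i$ is an orthogonal projection of $v^*$. So Eqn (\ref{eqn:kashin}) also gives $\|Zb_i\|/\sqrt p\le C\omega\sigma(\theta)$ at regular states. Altogether, there is $C_1$ such that, if $\theta^{(0)},\ldots,\theta^{(t-1)}$ are regular, then
\begin{equation}\label{eqn:decay}
\max\big\{\|\theta^{(t)}-\theta^*\|/\sqrt p,\ \|\beta^{(t)}\|,\ \|b_i^{(t)}\|\big\}\le(C_1\omega)^t\qquad(i\in S).
\end{equation}
It remains to prove that all iterates are regular.

\emph{Step 2: the first iterate.} For $D=I$, Eqn (\ref{eqn:law}) reads $\theta^{(1)}\overset{d}{=}P\theta^*+\|P\theta^*\|\Pi\xi/\chi_\nu$. By rotation invariance, $P\theta^*=\kappa\theta^*+\theta^\perp$, where $\kappa\sim\text{Beta}(n/2,d/2)$, $\|\theta^\perp\|\le M\sqrt s$, and the direction of $\theta^\perp$ is uniform in the orthogonal complement of $\theta^*$. Gaussian and spherical tail bounds give
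\[
\|\theta^{(1)}-\kappa\theta^*\|_\infty=O_P\big(\sqrt{s\log n/n}\big)=o_P(1).
\]
Since $\kappa\to\delta$ in probability, this and Eqn (\ref{eqn:decay}) show that $\theta^{(1)}$ is regular with probability tending to one.

\emph{Step 3: change of measure.} By Eqn (\ref{eqn:density}), the next value of $\beta$ has density
\[
c_{\nu,d}\,R^\nu\det\Big(\sum_jz_jz_j^T/\theta_j^2\Big)^{1/2}Q(\beta)^{-(\nu+d)/2}.
\]
Let $\Pr_i$ be the joint law of $Z$ and the chain whose transition density has the same form, with $R_i$, $Q_i$ and the sum over $j\ne i$. It is well defined because $R_i>0$ almost surely for $s\ge2$. Under $\Pr_i$, the row $z_i$ is independent of the other rows and of the entire sequence $(\beta^{(t)})$. Let $\Lambda_{i,t}$ be the likelihood ratio of $\Pr$ to $\Pr_i$ for $(Z,\beta^{(1)},\ldots,\beta^{(t)})$, with $\Lambda_{i,0}=1$.

Since $Q\ge Q_i$, the matrix determinant lemma gives, at the state $\theta=\theta^{(t-1)}$,
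\[
\frac{\Lambda_{i,t}}{\Lambda_{i,t-1}}\le\Big(\frac R{R_i}\Big)^\nu(1+h_i)^{1/2},\qquad h_i=\max_{0\ne g\in\ker X}\frac{g_i^2/\theta_i^2}{\sum_{j\ne i}g_j^2/\theta_j^2}.
\]
If $\theta$ is regular, Eqn (\ref{eqn:kashin}) shows that $h_i\le C$ and
\[
R_i^2\ge c\min_g\big\{\|(\theta^*+g)_{S\setminus\{i\}}\|^2+\|g\|^2\big\}\ge cs .
\]
If also $|z_i^Tb_i^{(t)}|\le1/2$, then $R^2\le Q(b_i^{(t)})\le R_i^2+C$. Under these two conditions,
\begin{equation}\label{eqn:lr}
\Lambda_{i,t}/\Lambda_{i,t-1}\le C(1+C/s)^{\nu/2}\le\exp(C_2\omega^{-2}).
\end{equation}

Let $b$ be any vector determined by $(z_j)_{j\ne i}$ and $\beta^{(1)},\ldots,\beta^{(r)}$. Under $\Pr_i$, $z_i^Tb$ is $N(0,\|b\|^2)$ given $b$. Hence
\begin{equation}\label{eqn:bad}
\Pr\big\{|z_i^Tb|>\tfrac12,\ \|b\|\le(C_1\omega)^t,\ \Lambda_{i,r}\le e^{C_2r\omega^{-2}}\big\}\le2\exp\big\{C_2r\omega^{-2}-\tfrac18(C_1\omega)^{-2t}\big\}.
\end{equation}
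Apply this to $(b,r)=(b_i^{(t)},t-1)$ for $t\ge1$ and to $(b,r)=(\beta^{(t)},t)$ for $t\ge2$. The bound is $2\exp(-c\omega^{-2})$ for $t=1$. For $t\ge2$ and large $n$, it is at most $2\exp(-t\omega^{-2})$. The sum over $i\in S$ and $t$ tends to 0, so we exclude all these events.

\emph{Step 4: induction.} Suppose that $\theta^{(0)},\ldots,\theta^{(t-1)}$ are regular and that $\Lambda_{i,t-1}\le e^{C_2(t-1)\omega^{-2}}$ for all $i\in S$. This holds for $t=1$. Then Eqn (\ref{eqn:decay}) holds, and the exclusion in Step 3 gives $|z_i^Tb_i^{(t)}|\le1/2$. By Eqn (\ref{eqn:lr}), $\Lambda_{i,t}\le e^{C_2t\omega^{-2}}$. If $t=1$, $\theta^{(t)}$ is regular by Step 2. If $t\ge2$, the exclusion gives $|\theta_i^{(t)}-\theta_i^*|=|z_i^T\beta^{(t)}|\le1/2$ for all $i\in S$, so $\theta^{(t)}$ is again regular. Thus Eqn (\ref{eqn:decay}) holds for all $t$. \qed

\section{Proof of Theorem \ref{thm:glm}}\label{app:glm}
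Constants may now also depend on $B$ and $\lambda$, but not on $N$. Let $y=X\theta^*$. With probability tending to one, the mean response at row $i$ equals $B'(\hat\eta_i)$ for some $\hat\eta_i$, and $\hat\eta-y=O_P(N^{-1/2})$. So we may fix $K\ge1$ and condition on data with $\|\hat\eta-y\|\le\epsilon=KN^{-1/2}$. Take $N$ so large that $\epsilon\le\min(1,\|y\|/2)$. Up to an additive constant, $l(\theta)=N\Phi(X\theta)$ with
\[
\Phi(\eta)=\sum_i\{B(\eta_i)-B(\hat\eta_i)-B'(\hat\eta_i)(\eta_i-\hat\eta_i)\}.
\]
We have $\Phi(y)\le C\epsilon^2$. By convexity, $\Phi(\eta)\ge c\min(\|\eta-\hat\eta\|,\|\eta-\hat\eta\|^2)$.

\emph{Step 1: reduction to the noiseless step.} Let $\mathcal M\eta=\arg\min\{\|GD^{-1}\beta\|:X\beta=\eta\}$. This map is linear in $\eta$. Almost surely the objective in Eqn (\ref{eqn:step}) is coercive and strictly convex, and its minimizer satisfies $\theta'=\mathcal M\eta'$ with $\eta'=X\theta'$.

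We check that $\theta'$ has no zero entry. With $W$ as in Sec \ref{app:law}, $\eta'$ depends on $GP$ only through its component orthogonal to the range of $GW$. Given $GW$, that component is independent of $(GW)^+GP$. Also $\eta'\ne0$, because $\hat\eta\neq0$. So, given $GW$ and $\eta'$, the vector $\theta'$ is a non-degenerate Gaussian on $\{\beta:X\beta=\eta'\}$, and almost surely it has no zero entry.

Comparing the objective at $\theta'$ and at $\theta^*$ gives $\Phi(\eta')\le C\epsilon^2(1+\|GD^{-1}\theta^*\|^2)$. Therefore
\begin{equation}\label{eqn:fit}
\|\eta'-y\|\le C\epsilon\,(1+\|GD^{-1}\theta^*\|^2).
\end{equation}

Next, $\E\|\mathcal M\|^{1/2}\le C$ uniformly in $\theta$. Indeed, order the coordinates by decreasing magnitude and apply Eqn (\ref{eqn:law}) with a fixed unit vector $\eta$ in place of $y$. By Eqn (\ref{eqn:sigma}), $R\le C/|\theta_n|$. So the coordinates $j>n$ of $\mathcal M\eta$ are bounded in distribution by $C(1+\|\xi\|/\chi_\nu)$. The first $n$ coordinates obey the same bound, because $X\mathcal M\eta=\eta$. It remains to sum over a basis of vectors $\eta$.

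\emph{Step 2: local drift.} Take $H,\alpha,\rho,\mathcal B$ from Claim \ref{cla:attract}, and write $\theta'=\mathcal My+\mathcal M(\eta'-y)$. The first term is the noiseless update. On $\mathcal B$, shrunk if necessary, $D^{-1}\theta^*$ is bounded. Subadditivity of $x\mapsto x^\alpha$, Eqn (\ref{eqn:fit}) and the Cauchy--Schwarz inequality give
\[
\E H(\theta')\le\rho H(\theta)+C\epsilon^\alpha\qquad(\theta\in\mathcal B).
\]
For the chain started at $\theta\in\mathcal B$, with exit time $\tau$ from $\mathcal B$, it follows that
\begin{equation}\label{eqn:stay}
\Pr(\tau\le t)\le C\{H(\theta)+t\epsilon^\alpha\},\qquad\E\big\{H(\theta^{(t)})1(\tau>t)\big\}\le\rho^tH(\theta)+C\epsilon^\alpha .
\end{equation}

\emph{Step 3: entering the ball.} Fix a small $\pi>0$. By Theorem \ref{thm:global}, there is $t_0$ such that the noiseless chain satisfies $H<\pi$ at time $t_0$ with probability greater than $1-\pi$. Run both chains with the same matrices $G$. By Eqn (\ref{eqn:fit}), continuity of $\mathcal M$ in $D$, and induction on $t\le t_0$, the noisy iterate converges almost surely to the noiseless one as $N\to\infty$, uniformly over the data considered. So for large $N$, the noisy chain has $H(\theta^{(t_0)})<\pi$ with probability at least $1-2\pi$.

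Apply Eqn (\ref{eqn:stay}) from time $t_0$, for
\[
\frac{\alpha\log N}{2\log(1/\rho)}\le t_N\le N^{\alpha/4}.
\]
Then $t_N\epsilon^\alpha\to0$ and $\rho^{t_N}\le N^{-\alpha/2}$. Outside an event of probability at most $C\pi+o(1)$, $H(\theta^{(t_N)})$ has expectation $O(N^{-\alpha/2})$. Since $\pi$ is arbitrary and $H(\theta)\ge c\|\theta-\theta^*\|^\alpha$, we conclude that $\theta^{(t_N)}-\theta^*=O_P(N^{-1/2})$. The statement on selection follows at once. \qed

\end{document}
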